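# Exact Probability Flows Are Asymptotically Radial on Regularly Varying Extremes: A Closed Form and a Seed-Based Tail Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

Radial tail repair corrects a trained generator by rescaling its largest samples along rays. We show that the exact model is itself asymptotically a rescaling along rays, and we compute it. Let $\Phi$ be the map from Gaussian seed to sample given by the exact probability-flow ODE, or equivalently by exact flow matching. Assume only that the norm of the target $X$ is regularly varying with positive tail index. In fixed dimension, given that the sample exceeds a level $u\to\infty$, $\Phi(z)$ equals $\rho(z)\,z/|z|$ up to a relative error that vanishes in probability. The radius $\rho(z)$ is the level $\rho$ at which
$$\mathbb E\big[\mathbf 1\{|X|>\rho\}\big/\Psi(\langle z,X/|X|\rangle)\big]$$
crosses one, where $\Psi$ is the normal survival function. No density is needed, and the angular law may be singular. A dimension-free version, in which the seed is first projected on the cone of large observations, holds under uniform tail regularity when that cone has small Gaussian width. Inserting data into the formula gives a training-free repair of any frozen seed-to-sample map. In fixed dimension, under second-order conditions on radius and angle, $n$ observations recover the tail probabilities, the spectral measure, and the exact model's extreme samples seed by seed, at levels as high as $\exp(n^c)$ for some $c>0$.

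## 1 Introduction

Diffusion and flow models turn a Gaussian seed into a sample by integrating a velocity field (Song et al., 2021; Lipman et al., 2023; Liu et al., 2023). On heavy-tailed data, trained models tend to produce too few large values. Cherkaoui, Halconruy and Ocello (2026a) proposed *Radial Tail Repair* (RTR) as a remedy. It keeps the direction of each large sample and moves its radius by a one-dimensional quantile map.

Their analysis leaves two gaps. It assumes that the generated law is multivariate regularly varying (MRV), which no Lipschitz image of a Gaussian is. It also leaves the generator's spectral measure uncorrected. To address either gap, one would like to know what the correction is supposed to approximate:

> *How does a perfectly trained model turn a seed into an extreme, and can that operation be carried out without training?*

We answer both questions for the deterministic sampler and targets with a regularly varying radius. In fixed dimension, the trajectory of a typical extreme has two phases, to first order. It moves inward along the ray of its seed as the noise level decreases, and then it stops. The stopping radius solves one scalar equation.

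The exact model is therefore asymptotically a radial tail repair of white noise. Its radial map depends on the direction, and this dependence is what creates the spectral measure. The map involves only the law of the exceedances, so it can be estimated directly and attached to a frozen generator.

## 2 Related Work

A first line of work studies *heavy-tailed generation*. Lipschitz maps preserve light tails (Jaini et al., 2020). For asymptotically isotropic power-law densities, Hammani and Boyer (2026) show that finite-horizon Brownian samplers stay light-tailed even with the exact score. Yu and Yu (2026) and Cherkaoui et al. (2026b) bound global sampling errors. Remedies include learned initializations (Fassina et al., 2026) and coordinatewise transformations (Hickling and Prangle, 2025; Pachebat, 2026). Gupta and Deo (2026) pair a learned angular law with an independent Pareto radius and prove convergence of the resulting tail law. These results describe distributions. They do not identify which seed produces which extreme.

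A second line studies the *transport map* $\Phi$, which is the heat-flow map of Kim and Milman (2012). It is Lipschitz for log-Lipschitz perturbations of the Gaussian (Fathi et al., 2024), and in general it differs from the optimal transport map (Tanana, 2021). The explicit descriptions known to us rely on a reduction to one dimension, as for Gaussian, product and rotation-invariant targets. Tail limits of optimal couplings between two regularly varying laws are studied by de Valk and Segers (2018) and Reber et al. (2026). Narrow windows of noise levels in which a sample's features are decided appear in Li and Chen (2024) and Biroli et al. (2024).

Our formula contains a *harmonic mean of p-values* (Good, 1958; Wilson, 2019). Tail calibration of such combinations for a fixed family of Gaussian statistics is known (Liu and Xie, 2020; Chakraborty et al., 2025). We prove the uniform version that we need, by a change of measure in the spirit of Siegmund and Yakir (2000). We also use the conditional Jensen argument by which Liu et al. (2023) bound transport costs along a flow.

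## 3 Methodology

Let $X\sim P$ on $\mathbb R^d$, and let $Z\sim\gamma=\mathcal N(0,I_d)$ be independent of $X$. Write $R=|X|$ for the Euclidean norm, $\Theta=X/R$ and $S(v)=\mathbb P(R>v)$. The standard normal density and survival function are $\varphi$ and $\Psi$.

### 3.1 The exact flow

For $t>0$, set
$$L_t(z)=\mathbb E\,e^{t\langle z,X\rangle-t^2R^2/2},\qquad m_t(z)=\mathbb E[X\mid Z+tX=z]=\frac{\mathbb E\big[Xe^{t\langle z,X\rangle-t^2R^2/2}\big]}{L_t(z)}.$$
The trajectory of a seed $z$ and its endpoint are
$$\dot z_t=m_t(z_t),\quad z_0=z,\qquad x_\sigma=\sigma z_{1/\sigma},\qquad \Phi(z)=x_0=\lim_{\sigma\downarrow0}x_\sigma. \tag{1}$$
The curve $x_\sigma$ solves the probability-flow ODE $\dot x_\sigma=\mathbb E[Z\mid X+\sigma Z=x_\sigma]$, started from infinite noise. The curve $\tau\mapsto(1-\tau)z_{\tau/(1-\tau)}$ is the flow-matching trajectory for the interpolant $(1-\tau)Z+\tau X$. For every $P$, the map $\Phi$ is defined almost everywhere and $\Phi(Z)\sim P$ (Lemma 1).

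### 3.2 The harmonic radius

For a unit vector $\theta$, the number $\Psi(\langle z,\theta\rangle)$ is the p-value of the seed in direction $\theta$. We integrate its reciprocal over the directions of the exceedances:
$$M_v(z)=\mathbb E\left[\frac{\mathbf 1\{R>v\}}{\Psi(\langle z,\Theta\rangle)}\right],\qquad \rho(z)=\inf\{v\ge0:\ M_v(z)\le1\}. \tag{2}$$
The function $v\mapsto M_v(z)$ is right-continuous and decreases to zero. Hence $\rho$ is finite and $\{\rho>v\}=\{M_v>1\}$.

### 3.3 Seed-based repair

Let $G:\mathbb R^d\to\mathbb R^d$ be any measurable frozen generator. Let $X_i=R_i\Theta_i$, $i\le n$, be i.i.d. draws from $P$, of which $N$ have radius above a threshold $u$.

**Model.** Compute the Hill (1975) estimator and the empirical version of (2):
$$\widehat\alpha=\Big[\frac1N\sum_{R_i>u}\log\frac{R_i}u\Big]^{-1},\qquad \widehat M(z)=\frac1n\sum_{R_i>u}\frac1{\Psi(\langle z,\Theta_i\rangle)}.$$

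**Detect.** Declare the seed $z$ extreme if $\widehat M(z)>1$.

**Repair.** Output
$$\widehat G(z)=\begin{cases}u\,\widehat M(z)^{1/\widehat\alpha}\,\dfrac z{|z|},&\widehat M(z)>1,\\[2mm] G(z)\min\{1,u/|G(z)|\},&\widehat M(z)\le1.\end{cases} \tag{3}$$

The added cost is $N$ inner products per sample.

## 4 Theoretical justification

We first identify the exact flow on extremes, and then show that (3) estimates it. Proofs are in Appendix B.

### 4.1 Population level: the flow on extremes

**Theorem 1 (Closed form).** *Fix $d$ and $P$. Assume that, for some $\alpha>0$ and all $\lambda>0$, $S(\lambda u)/S(u)\to\lambda^{-\alpha}$ as $u\to\infty$. Then, as $u\to\infty$:*

(i) *Extreme seeds:* $\gamma\big(\{|\Phi|>u\}\,\triangle\,\{\rho>u\}\big)=o(S(u))$.

(ii) *Extreme samples: in probability, conditionally on $|\Phi(Z)|>u$,*
$$\frac{\Phi(Z)}{\rho(Z)}-\frac Z{|Z|}\to0\qquad\text{and}\qquad\frac{|Z|}{\sqrt{2\log(1/S(u))}}\to1.$$

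(iii) *Trajectories: in the same sense,*
$$\sup_{\sigma\ge0}\left|\frac{x_\sigma}{\max\{\sigma|Z|,\rho(Z)\}}-\frac Z{|Z|}\right|\to0.$$

Nothing is assumed about the directions. Their law may be atomic or fractal, may depend on the radius, and need not converge.

Suppose in addition that $P$ is MRV, so that the law $H_u$ of $\Theta$ given $R>u$ converges weakly to a spectral measure $H$. Then (ii) gives
$$\mathcal L\big(Z/|Z|\ \big|\ |\Phi(Z)|>u\big)\Longrightarrow H.$$
Unconditionally, $Z/|Z|$ is uniform. The flow thus creates $H$ by assigning larger radii to some directions, with asymptotically no rotation.

The ambient dimension can be replaced by the complexity of the extreme directions. For a nonempty closed set $K\subset\mathbb S^{d-1}$, put
$$\|z\|_K=\max_{\theta\in K}|\langle z,\theta\rangle|,\qquad w(K)=\mathbb E\|Z\|_K,$$
and let $\theta(z)$ be a measurable maximizer of $\langle z,\theta\rangle$ over $K$. Consider any sequence of quadruples $(d,P,u,K)$ with $0<p=S(u)\to0$, and set $r=\sqrt{2\log(1/p)}$. We assume the following along the sequence.

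- **(A1)** $S(\lambda u)/S(u)\to\lambda^{-\alpha}$ for every $\lambda>0$, with $\alpha>0$ fixed.
- **(A2)** $\log\big(S(u/r^4)/S(u)\big)=o(r^2)$.
- **(A3)** $\Theta\in K$ almost surely on $\{R>u/r^4\}$, and $w(K)=o(r)$.

The part of $P$ inside the ball of radius $u/r^4$ is unrestricted.

**Theorem 2 (Dimension-free form).** *Under (A1)–(A3), $\gamma(\{|\Phi|>u\}\triangle\{\rho>u\})=o(p)$. Moreover, in probability, conditionally on $|\Phi(Z)|>u$,*
$$\left|\frac{\Phi(Z)}{\rho(Z)}-\theta(Z)\right|\to0,\qquad \sup_{\sigma\ge0}\left\|\frac{x_\sigma}{\max\{\sigma r,\rho(Z)\}}-\theta(Z)\right\|_K\to0.$$

### 4.2 Statistical level: consistency of the repair

Fix $d$ and $P$. We use the Hall-type condition of Cherkaoui et al. (2026a) and an angular counterpart, stated in the Wasserstein distance $W_1$.

- **(H)** $S(v)=c\,v^{-\alpha}(1+O(v^{-b}))$ with $c,\alpha,b>0$, and $H_v\Rightarrow H$.
- **(H′)** $W_1(H_v,H)=O(v^{-b})$.

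**Theorem 3 (Repair of an arbitrary generator).** *Assume (H). Let $u=u_n\to\infty$ and $v=v_n\ge u_n$ be deterministic. Put $k=nS(u)$, and suppose that*
$$(k^{-1/2}+u^{-b})\log v\to0. \tag{4}$$
*For any generator $G$, the following hold, with $o_P$ referring to the data.*

(i) *Bulk: $\widehat G=G$ on $\{|G|\le u\}$, except on a set of $\gamma$-measure at most $(1+o_P(1))S(u)$.*

(ii) *Tail law: for every $\lambda\ge1$ and every Lipschitz function $f$ on the sphere,*
$$\frac1{S(v)}\int_{\{|\widehat G|>\lambda v\}}f\big(\widehat G/|\widehat G|\big)\,d\gamma=\lambda^{-\alpha}\int f\,dH+o_P(1).$$

(iii) *Seed-by-seed recovery: assume also (H′) and*
$$(\log v)^{(d-1)/2}=o(k),\qquad(\log v)^{(d+1)/2}=o(u^b). \tag{5}$$
*Then, for every $\delta>0$,*
$$\gamma\Big(\max\{|\Phi|,|\widehat G|\}>v,\ \ |\widehat G-\Phi|>\delta|\Phi|\Big)=o_P(S(v)).$$

Three consequences follow.

1. *Comparison with RTR.* Condition (4) has the same form as the consistency condition of Cherkaoui et al. (2026a). Here the generator may be light-tailed, and the limit carries the target's spectral measure.
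2. *Range of extrapolation.* With $u=n^{1/(\alpha+2b)}$, conditions (4) and (5) hold whenever $\log v=o\big(n^{2b/((d+1)(\alpha+2b))}\big)$.
3. *Few exceedances.* If $v$ is polynomial in $n$, it suffices to choose $u$ with $k\asymp(\log n)^C$, for any $C>\max\{2,(d-1)/2\}$.

## 5 Examples

**Positive scalar data.** If $d=1$ and $X>0$, then $M_v(z)=S(v)/\Psi(z)$. Thus $\rho=S^{-1}\circ\Psi$, the usual quantile map.

**Finitely many extreme directions.** Suppose that $\mathbb P(R>v,\Theta=\theta_j)=c_jv^{-\alpha}$ for $v\ge v_0$ and $j\le J$, and that no other direction occurs above $v_0$. Then
$$\rho(z)=\Big(\sum_{j\le J}\frac{c_j}{\Psi(\langle z,\theta_j\rangle)}\Big)^{1/\alpha}$$
whenever the right side exceeds $v_0$. Since $w(K)\le\sqrt{2\log(2J)}$ for $K=\{\theta_j\}$, the width condition holds if $\log(2J)=o(\log(1/p))$, in any dimension.

**Sparse extremes.** If large observations have at most $s$ nonzero coordinates, then $w(K)^2=O(s\log(ed/s))$. The width condition holds if $s\log(ed/s)=o(\log(1/p))$.

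**The width condition cannot be relaxed to $w(K)=O(r)$.** Take $X=Re_1$ with $R$ Pareto, $K=\mathbb S^{d-1}$ and $d\asymp r^2$. The sample is parallel to $e_1$ and depends only on $Z_1$. Given an exceedance, $Z_1\sim r$, while the other coordinates of $Z$ have norm of order $r$. Hence $Z/|Z|$ stays away from $e_1$.

## 6 Discussion

**An extreme is decided at one noise level.** In Theorem 1(iii), a sample of size $\rho$ stops at $\sigma\sim\rho/\sqrt{2\log(1/S(\rho))}$. Before that, its trajectory is rescaled noise to first order.

**Ordinary seeds form an almost convex set.** The function $1/\Psi$ is convex, so $\{M_u\le1\}$ is convex. By Theorem 1(i), this is the set of non-extreme seeds up to measure $o(S(u))$.

**What the repair adds.** The limit in Theorem 3(ii) can also be reached by attaching independent Pareto radii to observed directions, as in Gupta and Deo (2026). The new conclusion is (iii): the repair selects the same seeds as the exact model and sends them to the same points. It does not improve the bulk of $G$, and we do not treat data-driven thresholds.

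**Limitations.** Theorems 1 and 2 concern the exact velocity and the deterministic sampler. They are first-order statements and do not describe coordinates much smaller than the norm. Convergence is slow: for $X=Re_1$ in fixed dimension $d\ge2$, the angle between seed and sample is of order $1/r$. Isotropic data with $d=150$ and $p=10^{-5}$, as in the RTR benchmarks, lie outside the regime of (A3).

## 7 Conclusion

For targets with a regularly varying radius in fixed dimension, the exact probability flow asymptotically acts on extremes by rescaling the seed, with the explicit radius (2). This supports the radial principle behind RTR and shows how the radial map must depend on direction. Under second-order conditions, the extreme part of the exact model can be recovered from exceedances alone.

# Supplementary Materials

## A Notation

| Symbol | Meaning |
|---|---|
| $p,\ r,\ u_0$ | $S(u)$, $\sqrt{2\log(1/p)}$ and $u/r^4$ |
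| $h$ | normal hazard rate $\varphi/\Psi$ |
| $A_v,\ B_v$ | the seed sets $\{\lvert\Phi\rvert>v\}$ and $\{M_v>1\}$ |
| $M^\eta,\ B^\eta$ | $M^\eta(z)=\int\eta(d\theta)/\Psi(\langle z,\theta\rangle)$ and $\{M^\eta>1\}$, for a measure $\eta$ on the sphere |

## B Theoretical analysis

### B.1 Background

We use three standard Gaussian facts; see Ledoux (2001) for the last two.

- **(G1)** The function $h$ is positive and increasing. For $s\ge0$, $s\le h(s)\le s+1$ and $\Psi(s)\le e^{-s^2/2}$.
- **(G2)** For a seminorm $\|\cdot\|\le|\cdot|$ and $s\ge0$, $\mathbb P(\|Z\|\ge\mathbb E\|Z\|+s)\le e^{-s^2/2}$.
- **(G3)** If $\gamma(A)\ge1/2$, the points at Euclidean distance more than $s\ge 0$ from $A$ have measure at most $\Psi(s)$.

**Lemma 1 (Speed bound and existence).** *Let $P$ be arbitrary.*

(a) *Let $a,\ell\ge0$. If $L_t(z)\ge e^{-\ell}$ and $\langle z,\Theta\rangle\le a$ almost surely on $\{tR>1\}$, then $t|m_t(z)|\le3+4a+3\sqrt\ell$.*

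(b) *The ODE in (1) has a unique global solution for every seed. For the seed $Z$, $x_\sigma$ has the law of $X+\sigma Z$, the limit $\Phi(Z)$ exists almost surely, and $\Phi(Z)\sim P$.*

*Proof.* (a) Let $y_0=\max\{1,4a,\sqrt{8\ell}\}$. Splitting the conditional expectation at $tR=y_0$ gives
$$t|m_t(z)|\le y_0+\sup_{y>y_0}ye^{\ell+ay-y^2/2}\le y_0+\sup_{y>0}ye^{-y^2/8}\le y_0+2.$$

(b) If $R_0$ is a median of $R$, then $L_t(z)\ge\frac12e^{-tR_0|z|-t^2R_0^2/2}$. Also $\nabla m_t(z)=t\operatorname{Cov}(X\mid Z+tX=z)$. So for $|z|\le a$ and $t\le T$,
$$|m_t(z)|+|\nabla m_t(z)|\le C_{a,T}\,\mathbb E\big[(R+tR^2)e^{atR-t^2R^2/2}\big].$$
Substituting $y=tR$, the time integral of the right side is at most $C_{a,T}\int_0^\infty(1+y)e^{ay-y^2/2}dy<\infty$. Carathéodory's theorem and Grönwall's inequality give unique local solutions, continuous in the initial time and point, including at $t=0$. By (a), $m_t$ grows at most linearly, uniformly on compact subintervals of $(0,\infty)$. Solutions are therefore global.

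The density $f_t$ of $Z+tX$ is smooth for $t>0$ and satisfies $\partial_tf_t+\operatorname{div}(m_tf_t)=0$. The flow from time $s>0$ to time $t$ thus sends $Z+sX$ to a variable with density $f_t$. Letting $s\downarrow0$ shows that $z_t$ has density $f_t$, so $x_\sigma\sim X+\sigma Z$. Finally, $\mathbb E\int_0^1|\dot x_\sigma|\,d\sigma\le\mathbb E|Z|$ by conditional Jensen. Hence $x_0$ exists almost surely and has law $P$. ∎

### B.2 Setting

Assume (A1)–(A3). Inequalities below are asserted sufficiently far along the sequence. By (A2), $S(u_0)=e^{-r^2/2+o(r^2)}\to0$. Put $\mu=\mathbb E[X\mid R\le u_0]$ and
$$\|z\|=\max\{\|z\|_K,\ |\langle z,\mu\rangle|/u_0\},\qquad w=\mathbb E\|Z\|\le w(K)+1=o(r).$$
This seminorm is at most $|\cdot|$ and equals one on $K$.

Fix $\lambda>0$. For $\|z\|\le2r$ and $t\le2r/(\lambda u)$, we have $tu_0=O(r^{-3})$. Jensen's inequality on $\{R\le u_0\}$ then gives, uniformly,
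$$L_t(z)\ge(1-S(u_0))\,e^{-2rtu_0-t^2u_0^2/2}=1-o(1). \tag{6}$$

Choose $\varepsilon\to0$ with $w=o(\varepsilon r)$. Since $w\ge\sqrt{2/\pi}$, this implies $\varepsilon r\to\infty$. Define the closed convex set
$$D=\{a+g:\ |a|\le(1+\varepsilon)r,\ \|g\|\le\varepsilon r/4\}.$$
Markov's inequality gives $\mathbb P(\|Z\|\le\varepsilon r/4)\to1$. By (G3),
$$\gamma(D^c)\le\Psi((1+\varepsilon)r)=o(p),\qquad\text{and}\qquad\|z\|\le(1+2\varepsilon)r\ \text{ on }D. \tag{7}$$

Call $\theta\in K$ *active at $z$* if $\langle z,\theta\rangle\ge(1-\varepsilon)r$. If $z=a+g\in D$ and $\theta$ is active, then $\langle a,\theta\rangle\ge(1-2\varepsilon)r$, so $|a-r\theta|^2\le9\varepsilon r^2$. Consequently, for $z\in D$ and active $\theta,\theta'$,
$$\|z-r\theta\|\le4\sqrt\varepsilon\,r,\qquad|\theta-\theta'|\le6\sqrt\varepsilon. \tag{8}$$
If any direction is active at $z$, then so is $\theta(z)$.

### B.3 Technical lemmas

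Lemma 2 shows that $B_v$ has asymptotically the same measure as $A_v$. Lemmas 3 and 4 show that $A_v$ is almost contained in a slight enlargement of $B_v$. Together these facts identify the two sets.

**Lemma 2 (Harmonic means).** *Let $\eta$ be a measure on $K$ of mass $q$, with $q/p$ in a fixed compact subset of $(0,\infty)$. Uniformly over such $\eta$ and over 1-Lipschitz $f$ with $|f|\le1$,*
$$\int_{B^\eta}f(\theta(z))\,\gamma(dz)=\int f\,d\eta+o(q).$$
*In particular, $\gamma(B^\eta)=(1+o(1))q$.*

*Proof.* Write $M=M^\eta$ and $B=B^\eta$. By (G1),
$$\tau:=\frac q{\Psi((1-3\varepsilon/4)r)}=O\big(re^{-\varepsilon r^2/2}\big)\to0. \tag{9}$$
Inactive directions contribute at most $\tau$ to $M(z)$. So for $z\in B$ they have mass at most $\tau$ under the probability measure
$$\pi_z(d\theta)=\frac{\eta(d\theta)}{M(z)\Psi(\langle z,\theta\rangle)}.$$
Let $z\in D\cap B$ and let $\theta$ be active. By (G1), (7) and (8), uniformly,
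$$\partial_\theta\log M(z)=\int\langle\theta,\theta'\rangle\,h(\langle z,\theta'\rangle)\,\pi_z(d\theta')=(1+o(1))r,\qquad h(\langle z,\theta\rangle)=(1+o(1))r. \tag{10}$$

Consider the measure
$$\Lambda(dz,d\theta)=\mathbf 1\{z\in D\cap B,\ \theta\text{ active at }z\}\,\pi_z(d\theta)\,\gamma(dz).$$
For fixed $\theta$, write $z=W+s\theta$ with $W$ standard Gaussian on $\theta^\perp$. The second marginal of $\Lambda$ is then $J\eta$, where
$$J(\theta)=\mathbb E_W\int_I\frac{h(s)}{M(W+s\theta)}\,ds,\qquad I=\{s\ge(1-\varepsilon)r:\ W+s\theta\in D\cap B\}.$$

*Upper bound on $J$.* The set $I_0=\{s\ge(1-\varepsilon)r:W+s\theta\in D\}$ is a compact interval, possibly empty. On it, (10) shows that $s\mapsto M(W+s\theta)$ increases wherever it exceeds one. Hence $I$ is an interval too. If it is nonempty, with endpoints $s_-\le s_+$, then (10) gives
$$\int_I\frac{h(s)\,ds}{M(W+s\theta)}=(1+o(1))\left[\frac1{M(W+s_-\theta)}-\frac1{M(W+s_+\theta)}\right]. \tag{11}$$
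Thus $J\le1+o(1)$ uniformly.

*Lower bound on $J$.* Draw $\theta\sim\eta/q$ and an independent $Z=W+\xi\theta$. Put $s_*=(1+\varepsilon/2)r$ and $Z'=Z+s_*\theta$. Since $\mathbb E\|W\|\le w+1$, the event
$$E=\{\|W\|\le\varepsilon r/4,\ |\xi|\le\varepsilon r/4\}$$
has probability tending to one. On $E$:

- the interval $I_0$ contains $(1-\varepsilon)r$ and $s_*+\xi$;
- $M(W+(1-\varepsilon)r\theta)\le\tau<1$;
- $\|Z'\|\ge s_*+\xi\ge(1+\varepsilon/4)r$.

The density of $Z'$ with respect to $\gamma$ is
$$\frac1q\int e^{s_*\langle z,\theta\rangle-s_*^2/2}\,\eta(d\theta)\le\frac1q\int e^{\langle z,\theta\rangle_+^2/2}\,\eta(d\theta)\le\frac{M(z)}q.$$
Therefore, by (G2), for each fixed $C>1$,
$$\mathbb P\big(E,\ M(Z')\le C\big)\le\frac Cq\,\mathbb P\big(\|Z\|\ge(1+\varepsilon/4)r\big)\le\frac Cq\,e^{-(1+\varepsilon/8)^2r^2/2}\to0.$$
So, with probability tending to one, $M(W+s_-\theta)=1$ and $M(W+s_+\theta)>C$. Since $C$ is arbitrary, (11) yields $\int J\,d\eta\ge(1-o(1))q$.

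*Conclusion.* The two bounds give $\int|J-1|\,d\eta=o(q)$. The first marginal of $\Lambda$ lies between $(1-\tau)\gamma|_{D\cap B}$ and $\gamma|_{D\cap B}$, and has mass $(1+o(1))q$. By (7), it is within $o(q)$ of $\gamma|_B$ in total variation. Finally, $|\theta-\theta(z)|\le6\sqrt\varepsilon$ holds $\Lambda$-almost everywhere by (8). Integrating $f(\theta(z))-f(\theta)$ against $\Lambda$ proves the claim. ∎

In the next two lemmas, $\lambda>0$ and $\delta\in(0,1/100)$ are fixed, and $v=\lambda u$.

**Lemma 3 (The seed does not move early).** *Every $z\in D$ with $M_v(z)\le1-2\delta$ satisfies $|z_t-z|\le1$ for all $t\le T=(1-\delta)r/v$.*

*Proof.* Let $a_t=|z_t-z|$. We work up to time $T$ or the first time that $a_t=1$, whichever is earlier. On this interval $\|z_t\|\le\bar r:=(1+2\varepsilon)r+1$, so (6) applies. Split the expectation defining $m_t(z_t)$ into three parts.

*Part 1: $R\le u_0$.* Its norm is at most $u_0$, so its time integral is at most $Tu_0=o(1/r)$.

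*Part 2: $R>u_0$ and $|tR-r|\ge\delta r$.* Here $\Theta\in K$. Substituting $y=tR$, the time integral of its norm is at most
$$2S(u_0)\int_{|y-r|\ge\delta r}e^{\bar ry-y^2/2}\,dy=2S(u_0)\,e^{\bar r^2/2}\int_{|y-r|\ge\delta r}e^{-(y-\bar r)^2/2}\,dy\le e^{-\delta^2r^2/2+o(r^2)}.$$
This is also $o(1/r)$.

*Part 3: $R>u_0$ and $|tR-r|<\delta r$.* Since $t\le T$, this forces $R>v$. With $\kappa=(1+\delta)r$, the norm of this part is at most $(1+o(1))e^{\kappa a_t}g_t$, where
$$g_t=\mathbb E\big[R\,e^{tR\langle z,\Theta\rangle-t^2R^2/2}\,\mathbf 1\{R>v\}\big].$$
The function $s\mapsto\int_0^\infty e^{ys-y^2/2}dy$ is increasing and at most $1/\varphi(s)$. Inactive directions therefore contribute at most $S(v)/\varphi((1-\varepsilon)r)=o(1/r)$ to $\int_0^\infty g_t\,dt$. For an active direction, with $s=\langle z,\Theta\rangle$, (G1) gives $1/\varphi(s)\le1/((1-\varepsilon)r\Psi(s))$. Hence
$$r\int_0^\infty g_t\,dt\le M_v(z)+o(1)\le1-2\delta+o(1).$$

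Adding the three parts,
$$a_t\le\bar a_t:=\beta+(1+\beta')\int_0^tg_se^{\kappa a_s}\,ds,$$
where $\beta=o(1/r)$ and $\beta'=o(1)$ do not depend on $z$ or $t$. The derivative of $e^{-\kappa\bar a_t}$ is at least $-(1+\beta')\kappa g_t$. Therefore
$$e^{-\kappa\bar a_t}\ge1-(1+\delta)(1-2\delta)-o(1)\ge\delta/2.$$
Thus $a_t\le\log(2/\delta)/r<1$, and the interval extends to $T$. ∎

**Lemma 4 (The sample does not move late).** *With $\sigma_v=v/((1+\delta)r)$,*
$$\gamma\Big(|\Phi|>v,\ \sup_{\sigma\le\sigma_v}\|x_\sigma-\Phi\|>\delta v/4\Big)=o(p).$$

*Proof.* Since $\Phi(Z)\sim P$, (A3) gives $\|\Phi\|=|\Phi|$ almost everywhere on $A_v$. On the stated event, the trajectory starts at $\Phi$ and leaves the $\|\cdot\|$-ball of radius $\delta v/4$ around $\Phi$. Inside that ball, $\|x\|>(1-\delta/4)v$. Hence
$$Y:=\int_0^{\sigma_v}\|\dot x_\sigma\|\,\mathbf 1\{\|x_\sigma\|>(1-\delta/4)v\}\,d\sigma\ge\delta v/4.$$
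By Lemma 1(b) and conditional Jensen,
$$\mathbb EY\le\int_0^{\sigma_v}\mathbb E\big[\|Z\|\,\mathbf 1\{\|X+\sigma Z\|>(1-\delta/4)v\}\big]\,d\sigma.$$
The last event implies that $R>\delta v/4$ or that $\|Z\|>(1-\delta/2)(1+\delta)r\ge(1+\delta/4)r$. By independence, (A1) and (G2), the integrand is at most
$$w\,S(\delta v/4)+\mathbb E\big[\|Z\|\,\mathbf 1\{\|Z\|>(1+\delta/4)r\}\big]=O(wp)+o(p)=o(rp).$$
So $\mathbb EY=o(vp)$, and Markov's inequality concludes. ∎

### B.4 Proof of Theorem 2

**Step 1: extreme seeds.** We show that, for each fixed $\lambda>0$ and $v=\lambda u$,
$$\gamma(A_v\triangle B_v)=o(p). \tag{12}$$
Fix $\delta\in(0,1/100)$. Put $v'=(1-3\delta)v$ and $B'=\{M_{v'}>1-2\delta\}$, so that $B_v\subset B'$.

We have $(1-\delta)r/v'\ge1/\sigma_v$. Lemma 3 at level $v'$ therefore gives, for $z\in D\setminus B'$,
$$\|x_{\sigma_v}\|\le\sigma_v(\|z\|+1)\le\frac{(1+o(1))v}{1+\delta}<(1-\delta/4)v.$$
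By Lemma 4, the reverse inequality holds on $A_v$ outside a set of measure $o(p)$. With (7), this gives $\gamma(A_v\setminus B')=o(p)$.

Next, $\gamma(A_v)=S(v)$ by Lemma 1(b). Apply Lemma 2 to $\mathbb P(R>v,\Theta\in\cdot)$ and to $\mathbb P(R>v',\Theta\in\cdot)/(1-2\delta)$. It gives $\gamma(B_v)\sim S(v)$ and $\gamma(B')\sim S(v')/(1-2\delta)$. Hence
$$\gamma(A_v\triangle B_v)\le\gamma(B'\setminus A_v)+\gamma(B'\setminus B_v)+o(p)=2\left[\frac{(1-3\delta)^{-\alpha}}{1-2\delta}-1\right]S(v)+o(p).$$
Letting $\delta\downarrow0$ proves (12).

**Step 2: trajectories in one cell.** Fix $\delta\in(0,1/100)$ and $v=(1+\delta)^ju$, with $j\ge0$ fixed. Call a seed with $|\Phi(z)|\in(v,(1+\delta)v]$ *good* if:

- $z\in D$ and $\rho(z)\in(v,(1+\delta)v]$;
- $M_{(1+\delta)v}(z)\le1-2\delta^2$;
- $\|x_\sigma-\Phi(z)\|\le\delta v/4$ for all $\sigma\le\sigma_v$.

By Lemma 2, $\gamma(1-2\delta^2<M_{(1+\delta)v}\le1)\le3\delta^2S(v)$. Together with (7), (12) and Lemma 4, this shows that the seeds of the cell that are not good have measure at most $3\delta^2S(v)+o(p)$.

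Let $z$ be good. Since $M_v(z)>1$, (9) shows that some direction is active at $z$. By (8), $\|z-r\theta(z)\|=o(r)$.

Apply Lemma 3 with $\delta^2$ in place of $\delta$, at level $(1+\delta)v$. It gives $|z_t-z|\le1$ up to time $t_0=(1-\delta)r/v$.

Now let $t_1=1/\sigma_v=(1+\delta)r/v$. For $t\le t_1$, the event $tR>1$ implies $R>u_0$. As long as $\|z_t\|\le2r$, (6) and Lemma 1(a) with $a=2r$ and $\ell=1$ give $t|m_t(z_t)|\le9r$. The displacement over $[t_0,t_1]$ is then at most $9r\log(t_1/t_0)\le19\delta r$, which keeps $\|z_t\|$ below $2r$. We conclude that
$$\|x_\sigma-\sigma r\theta(z)\|\le20\,\delta\sigma r\qquad(\sigma\ge\sigma_v). \tag{13}$$

For $\sigma\ge\sigma_v$, we have $\max\{\sigma r,\rho\}\le(1+\delta)^2\sigma r$. For $\sigma\le\sigma_v$, we have $\|x_\sigma-x_{\sigma_v}\|\le\delta v/2$ and $\max\{\sigma r,\rho\}=\rho\in[\sigma_vr,(1+\delta)^2\sigma_vr]$. In both ranges, (13) gives
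$$\left\|\frac{x_\sigma}{\max\{\sigma r,\rho(z)\}}-\theta(z)\right\|\le25\delta. \tag{14}$$

**Step 3: summation.** Sum Step 2 over $0\le j<j_0$. Conditionally on $A_u$, the probability that (14) fails for some $\sigma$ has limit superior at most
$$3\delta^2\sum_{j\ge0}(1+\delta)^{-j\alpha}+(1+\delta)^{-j_0\alpha}=O(\delta)+(1+\delta)^{-j_0\alpha}.$$
Let $j_0\to\infty$ and then $\delta\downarrow0$. Since $\|\cdot\|_K\le\|\cdot\|$, this proves the statement on trajectories.

If $x$ and $y$ are positive multiples of elements of $K$, then $|x|=\|x\|_K$ and
$$|x-y|^2=\langle x,x-y\rangle-\langle y,x-y\rangle\le(|x|+|y|)\,\|x-y\|_K.$$
Taking $x=\Phi(Z)/\rho(Z)$ and $y=\theta(Z)$, the case $\sigma=0$ gives the Euclidean statement. ∎

### B.5 Proof of Theorem 1

Take $K=\mathbb S^{d-1}$. Then $\|\cdot\|_K=|\cdot|$, $\theta(z)=z/|z|$ and $w(K)\le\sqrt d$, so (A3) holds. Condition (A1) is the hypothesis.

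Regular variation gives $r^2\sim2\alpha\log u$, so $u/r^4\to\infty$. Potter's bound (Bingham et al., 1987, Theorem 1.5.6) states that $S(\lambda u)/S(u)\le2\lambda^{-\alpha-1}$ for $\lambda\le1$, once $\lambda u$ is large. With $\lambda=r^{-4}$ it yields (A2).

Theorem 2 now applies. Letting $\sigma\to\infty$ in its last statement gives $|Z|/r\to1$ in conditional probability. We may therefore replace $r$ by $|Z|$, which proves (i)–(iii). ∎

### B.6 Proof of Theorem 3

We use the setting of B.2 at level $v$, with $K=\mathbb S^{d-1}$, $p=S(v)$ and $r^2\sim2\alpha\log v$.

Under (H), with $u\to\infty$ and $k\to\infty$, the standard estimates
$$N/k=1+O_P(k^{-1/2}),\qquad\widehat\alpha=\alpha+O_P(k^{-1/2}+u^{-b})$$
hold (Cherkaoui et al., 2026a, Appendix B). Put $\widehat S(s)=(N/n)(s/u)^{-\widehat\alpha}$. For $s=\lambda v$ with $\lambda\ge1$ fixed, (H) and (4) give
$$\widehat S(s)/S(s)=1+o_P(1). \tag{15}$$

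Let $\widehat H$ be the empirical law of the $N$ exceedance directions. Given $N$, these are i.i.d. with law $H_u$. By (3), for every $s\ge u$,
$$\{|\widehat G|>s\}=B^{\widehat S(s)\widehat H}, \tag{16}$$
and on this set $\widehat G(z)$ has direction $z/|z|$.

**Parts (i) and (ii).** Lemma 2 is uniform in $\eta$, so by (15) it applies to the random measure $\widehat S(s)\widehat H$. Moreover $\int f\,d\widehat H=\int f\,dH+o_P(1)$. This proves (ii). The same argument at level $u$ gives $\gamma(\widehat M>1)=(1+o_P(1))S(u)$, which proves (i).

**Part (iii).** Fix $\delta\in(0,1)$ and $s=\lambda v$. Define $r'$ by $\gamma(|z|>r')=\delta S(s)$. Then $r'\sim r$, and the Gaussian tail estimate $\gamma(|z|>r')\le C_d\,r'^{\,d-1}\Psi(r')$ holds. For $|z|\le r'$, consider
$$F_z(\theta)=S(s)/\Psi(\langle z,\theta\rangle).$$
On the unit ball, $F_z$ is bounded by $Cr^{d-1}$ and, by (G1), is $Cr^{d+1}$-Lipschitz. Here $C$ depends only on $d$ and $\delta$.

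We have $M_s(z)=\int F_z\,dH_s$, and $W_1(H_u,H_s)=O(u^{-b})$ by (H′). The second condition in (5) gives, uniformly over $|z|\le r'$,
$$\nu_z:=\int F_z\,dH_u=M_s(z)+o(1).$$
Given $N$, the average $\int F_z\,d\widehat H$ has mean $\nu_z$ and variance at most $Cr^{d-1}\nu_z/N$. If $M_s(z)>1+\delta$, then $\nu_z\ge1+3\delta/4$, and Chebyshev's inequality gives
$$\mathbb P\Big(\int F_z\,d\widehat H\le1+\delta/2\ \Big|\ N\Big)\le\frac{C'r^{d-1}}N.$$
On the event $\{N\ge k/2\}$, whose probability tends to one, this bound vanishes by the first condition in (5).

By Fubini's theorem and Markov's inequality, $\int F_z\,d\widehat H>1+\delta/2$ holds on $\{M_s>1+\delta,\ |z|\le r'\}$, except on a set of measure $o_P(S(s))$. By (15) and (16), with probability tending to one, all seeds satisfying this inequality have $|\widehat G(z)|>s$. Lemma 2 also gives $\gamma(1<M_s\le1+\delta)\le(\delta+o(1))S(s)$. Hence
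$$\gamma\big(B_s\setminus\{|\widehat G|>s\}\big)\le(2\delta+o_P(1))S(s).$$
Both $B_s$ and $\{|\widehat G|>s\}$ have measure $(1+o_P(1))S(s)$, and $\delta$ is arbitrary. With Theorem 1(i), we obtain, for every fixed $\lambda\ge1$,
$$\gamma\big(\{|\Phi|>\lambda v\}\,\triangle\,\{|\widehat G|>\lambda v\}\big)=o_P(S(v)).$$

Apply this with $\lambda=(1+\delta)^j$ for $0\le j\le j_0$. Outside a set of measure $\big((1+\delta)^{-j_0\alpha}+o_P(1)\big)S(v)$, whenever one of $|\Phi|,|\widehat G|$ exceeds $v$, both do, and their ratio lies in $[(1+\delta)^{-1},1+\delta]$. On these seeds $\widehat G$ has direction $z/|z|$. By Theorem 1(ii), the direction of $\Phi$ is within $\delta$ of $z/|z|$, outside a further set of measure $o(S(v))$. Hence $|\widehat G-\Phi|\le2\delta|\Phi|$ on the remaining seeds. Since $j_0$ and $\delta$ are arbitrary, (iii) follows. ∎
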